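\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{thmtools,thm-restate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}

\title{A short proof of frequentist bounds\\ for the Nadaraya-Watson classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The class probabilities estimated by the Nadaraya-Watson classifier obey a
computable frequentist error bound, due to Murali, Rojas, and Baumann. Its
proof rests on a self-normalized martingale inequality and, for separable
classes, on a Lipschitz extension. We give a short, self-contained proof that
needs neither. For overlapping classes, we fix the training inputs and apply
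Markov's inequality to one exponential moment. For separable classes, either
the estimate is exact or the bound is at least one. The argument also removes
a logarithmic factor from the bound, and shows that the original interval of
level $1-\delta$ has coverage at least $1-\delta^2$.
\end{abstract}

\section{INTRODUCTION}

A classifier used for safety-critical decisions should report how far its
estimated probabilities may be from the true ones. \citet{murali2026} provide
such a guarantee for the Nadaraya-Watson (NW) estimator
\citep{nadaraya1964,watson1964}. Their main result, Corollary~1 of that paper,
bounds the error at a query point in terms of the bandwidth and the total
kernel weight of the nearby samples.

The apparent difficulty is that the kernel weights are random. The existing
proof handles this with a self-normalized inequality, which is obtained by
constructing a family of exponential supermartingales and integrating it
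against a Gaussian density \citep{abbasi2011,baumann2023}. The result is
simplified separately for small and large total weight, and then added to a
bound on the bias. A cited theorem on binary variables supplies the noise
constant, and a Lipschitz extension reduces separable classes to overlapping
ones.

Self-normalization is designed for inputs that are chosen in response to
earlier labels. Here the samples are independent, so we may reveal all inputs
before any label. The weights then become constants, and the labels remain
independent. This device is classical, and \citet{anava2016} use it for general
weighted averages. We show that it suffices for the NW bound with its exact
constants, and that separable classes need no concentration argument at all.

\paragraph{Contributions.}
Using only Taylor's theorem, Markov's inequality, and Fubini's theorem, we give:
\begin{itemize}
\item A complete proof of the bound of \citet{murali2026}, for both kinds of
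distributions and for every kernel, sample size, and confidence level that it
covers.
\item Stronger conclusions from the same steps: a narrower interval, and zero
error when the bandwidth is smaller than the margin.
\item A five-sample example showing that the numerical value $\sigma\le 1/4$,
quoted in their appendix for the noise constant, must be read as
$\sigma^2\le 1/4$.
\end{itemize}

\section{PROBLEM SETTING}
\label{sec:problem}

Let $(Y,C)$ have distribution $\mathcal D$, with input
$Y\in\mathcal Y\subseteq\mathbb R^d$ and label
$C\in\mathcal C\subseteq\mathbb N$. Fix a class $c$, a sample size $n$, and
$\delta\in(0,1)$. The quantity to be estimated is
$p_c(y)\coloneqq\mathbb P(C=c\mid Y=y)$. The four assumptions below are those
of \citet{murali2026}, and the first two are alternatives.

\paragraph{Overlapping distributions.}
In the first setting, the classes may mix, but their proportions vary slowly.

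\begin{assumption}
\label{ass:lip}
There is an $L<\infty$ such that $|p_c(y)-p_c(y')|\le L\|y-y'\|$ for all
$y,y'\in\mathcal Y$.
\end{assumption}

\paragraph{Separable distributions.}
In the second setting, a gap divides the classes.

\begin{assumption}
\label{ass:sep}
There is a $\gamma>0$ such that, for independent draws $(Y,C)$ and $(Y',C')$
from $\mathcal D$, almost surely $C\ne C'$ implies $\|Y-Y'\|\ge\gamma$.
\end{assumption}

Here $p_c$ is determined only up to null sets of the law of $Y$, and
``almost every $y$'' refers to that law.

\paragraph{Nature of measurements.}
Both settings share one sampling model.

\begin{assumption}
\label{ass:iid}
The training pairs $(y_1,c_1),\dots,(y_n,c_n)$ are independent, each with
distribution $\mathcal D$.
\end{assumption}

The bounds involve a sub-Gaussian constant of the label noise. Throughout,
$\sigma>0$ is any number such that, almost surely,
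\begin{align}
\label{eq:sigma}
\mathbb E\bigl[e^{s(\ind{C=c}-p_c(Y))}\bigm|Y\bigr]\le e^{\sigma^2s^2/2}
\qquad\text{for all }s\in\mathbb R.
\end{align}
This conditional form is also what the martingale inequality behind the
original proof requires \citep[Eq.~(1)]{abbasi2011}. It places no restriction
on $\mathcal D$, by the Bernoulli case of a lemma of \citet{hoeffding1963},
which we prove in Appendix~\ref{app:overlap}.

\begin{restatable}{lemma}{lemnoise}
\label{lem:noise}
For every $\mathcal D$, condition \eqref{eq:sigma} holds with $\sigma=1/2$.
\end{restatable}

\section{CLASSIFIER}

We recall the estimator and its published bound in Section~\ref{sec:nw}, and
derive the bound in Section~\ref{sec:bounds}.

\subsection{Nadaraya-Watson classifier}
\label{sec:nw}

\begin{assumption}
\label{ass:kernel}
The kernel satisfies $0\le K\le c_k$ for some $c_k\in(0,\infty)$, and $K(v)=0$
for $v>1$.
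\end{assumption}

Given a bandwidth $\lambda>0$, put
$K_\lambda(y,y')\coloneqq K(\|y-y'\|/\lambda)/c_k\in[0,1]$ and
\begin{align}
\kappa_n(y)\coloneqq\sum_{i=1}^nK_\lambda(y,y_i),\qquad
\hat p_c(y)\coloneqq\frac1{\kappa_n(y)}\sum_{i=1}^nK_\lambda(y,y_i)\ind{c_i=c}.
\end{align}
When $\kappa_n(y)=0$, no estimate is made and every error bound counts as
satisfied. Let $\beta=L$ under Assumption~\ref{ass:lip}, and $\beta=1/\gamma$
under Assumption~\ref{ass:sep}. Corollary~1 of \citet{murali2026} states that,
with probability at least $1-\delta$,
\begin{align}
\label{eq:original}
|p_c(y)-\hat p_c(y)|\le\beta\lambda+2\sigma\frac{\alpha_n(y,\delta)}{\kappa_n(y)},
\end{align}
where
\begin{align}
\label{eq:alpha}
\alpha_n(y,\delta)\coloneqq
\begin{cases}
\sqrt{\kappa_n(y)\log\bigl(\delta^{-1}\sqrt{1+\kappa_n(y)}\bigr)},
  &\kappa_n(y)>1,\\[4pt]
\sqrt{\log\bigl(\sqrt2/\delta\bigr)},&0<\kappa_n(y)\le1.
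\end{cases}
\end{align}

\subsection{Deriving bounds on the estimates}
\label{sec:bounds}

Each kind of distribution takes one lemma. The proofs, a few lines each, are in
Appendices~\ref{app:overlap} and~\ref{app:separable}.

\subsubsection{Overlapping distributions}

\begin{restatable}{lemma}{lemoverlap}
\label{lem:overlap}
Under Assumptions~\ref{ass:lip}, \ref{ass:iid}, and~\ref{ass:kernel}, fix
$y\in\mathcal Y$. Almost surely on $\{\kappa_n(y)>0\}$, for all $t>0$,
\begin{align*}
\mathbb P\bigl(|p_c(y)-\hat p_c(y)|>L\lambda+t\bigm|y_1,\dots,y_n\bigr)
\le2\exp\Bigl(-\frac{\kappa_n(y)\,t^2}{2\sigma^2}\Bigr).
\end{align*}
\end{restatable}

Because the inputs are fixed, $t$ may depend on $\kappa_n(y)$. This freedom
takes the place of self-normalization.

\subsubsection{Separable distributions}

\begin{restatable}{lemma}{lemseparable}
\label{lem:separable}
Under Assumptions~\ref{ass:sep}, \ref{ass:iid}, and~\ref{ass:kernel}, let
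$\lambda<\gamma$. For almost every $y$, we have $\hat p_c(y)=p_c(y)$ almost
surely on $\{\kappa_n(y)>0\}$.
\end{restatable}

Intuitively, a kernel that cannot reach across the margin sees only the class
of the query.

\subsubsection{Combined bounds}

The two lemmas give the published bound in a stronger form.

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{ass:iid} and~\ref{ass:kernel} hold. For every $y$ under
Assumption~\ref{ass:lip}, or for almost every $y$ under
Assumption~\ref{ass:sep}, with probability at least $1-\delta$,
\begin{align}
\label{eq:new}
|p_c(y)-\hat p_c(y)|\le\beta\lambda+\sigma\sqrt{\frac{2\log(2/\delta)}{\kappa_n(y)}}.
\end{align}
Consequently, \eqref{eq:original} holds with probability at least
$1-\delta^2>1-\delta$.
\end{theorem}

\begin{proof}
Write $\kappa=\kappa_n(y)$. In the overlapping case, take
$t=\sigma\sqrt{2\log(2/\delta)/\kappa}$ in Lemma~\ref{lem:overlap} and average
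over the inputs. In the separable case, the error is zero if $\lambda<\gamma$,
by Lemma~\ref{lem:separable}, and is at most $1\le\beta\lambda$ otherwise. This
proves \eqref{eq:new}.

Both branches of \eqref{eq:alpha} satisfy
$\alpha_n(y,\delta)^2\ge\kappa\log(\sqrt2/\delta)$, that is,
\begin{align*}
2\sigma\frac{\alpha_n(y,\delta)}{\kappa}\ge\sigma\sqrt{\frac{2\log(2/\delta^2)}{\kappa}}.
\end{align*}
Hence \eqref{eq:new}, with $\delta^2$ in place of $\delta$, implies
\eqref{eq:original}.
\end{proof}

\begin{remark}
The class, query, and sample size are fixed before the probability is taken.
The same is true in \citet{murali2026}, whose concentration inequality (their
Lemma~5) is stated for one $n$ at a time. We claim no uniformity in $n$ or $y$.
However, if $|\mathcal C|\le1/\delta$, then Theorem~\ref{thm:main} and a union
bound show that \eqref{eq:original}, with $\sigma=1/2$, holds for all classes
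at once with probability at least $1-\delta$.
\end{remark}

\section{EXAMPLES}

The following calculations illustrate the constants. The proof does not depend
on them.

\paragraph{Width of the intervals.}
Take $\sigma=1/2$ and $\delta=0.05$. For $\kappa_n(y)=10$, $100$, and $1000$,
the last term of \eqref{eq:original} is approximately $0.648$, $0.230$, and
$0.080$. The last term of \eqref{eq:new} is approximately $0.429$, $0.136$, and
$0.043$.

\paragraph{The noise constant.}
\citet{murali2026} state their corollary with a symbolic $\sigma$, as we do,
but their Appendix~B.2 quotes $\sigma\le1/4$ for Bernoulli noise. With that
value, \eqref{eq:original} is false. Let $Y$ be uniform on $[0,1]$ and let $C$
be an independent fair coin, so that $p_c\equiv1/2$ and $L=0$. Take
$K(v)=\ind{v\le1}$, $c_k=\lambda=1$, $n=5$, and $\delta=1/20$. Then
$\kappa_n(y)=5$ for every $y\in[0,1]$. For $\sigma\le1/4$, the right side of
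\eqref{eq:original} is at most
\begin{align*}
\frac12\sqrt{\frac{\log(20\sqrt6)}5}<\frac12.
\end{align*}
Yet all five labels agree with probability $1/16>\delta$, and the error is then
$1/2$. The number $1/4$ is the correct universal value of $\sigma^2$, as
Lemma~\ref{lem:noise} shows.

\section{RELATED WORK}

\paragraph{Self-normalized bounds for kernel regression.}
\citet{dean2021} give a pointwise NW bound of the same shape as
\eqref{eq:original} for data collected in closed loop. The expression
\eqref{eq:alpha} appears in \citet[Lemmas~1--3]{baumann2023}. They adapt the
proof of \citet{abbasi2011}, which uses the method of mixtures of
\citet{robbins1970}, and \citet{murali2026} carry the result over to
classification. The martingale method also covers adaptively chosen inputs and
bounds that are uniform in time. Our argument does not replace it for those
purposes.

\paragraph{Local averages with fixed inputs.}
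The exponential-moment method is due to Bernstein and \citet{chernoff1952}, and
the second-derivative proof of Lemma~\ref{lem:noise} is due to
\citet{hoeffding1963}. Applying these tools to local averages of labels is
standard; see, e.g., \citet{chaudhuri2014}. The closest earlier argument is in
\citet[Section~2]{anava2016}. For convex weights $\theta_i$ and conditionally
independent, centred noise of magnitude at most $b$, they invoke Hoeffding's
inequality to bound the error by
\begin{align*}
L\sum_i\theta_i\|y-y_i\|+b\|\theta\|_2\sqrt{2\log(2/\delta)}.
\end{align*}
As stated, this does not give \eqref{eq:original}. Unknown class probabilities
require $b=1$, which for the boxcar kernel doubles the last term of
\eqref{eq:new} at $\sigma=1/2$, and margins are not considered.
Lemma~\ref{lem:overlap} is nevertheless their argument, with $\sigma$ in place
of $b$ and with the bias and noise estimated in one exponential moment. We
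claim no new concentration inequality. Our contribution is the reduction of the
whole classification result to this calculation and to the exactness property
in Lemma~\ref{lem:separable}.

\section{CONCLUSIONS}

The frequentist bound for the NW classifier follows from one conditional
exponential moment when the classes overlap, and from an identity when they are
separated. The supermartingales, the Gaussian integral, and the Lipschitz
extension can all be omitted, and the resulting interval is narrower.

\paragraph{Future work.}
The universal constant $\sigma=1/2$ is pessimistic where one class dominates.
It would be useful to evaluate variance-sensitive versions of
Lemma~\ref{lem:overlap} on imbalanced data, such as the heartbeat recordings
studied by \citet{murali2026}.

\appendix

\section{BOUNDS FOR OVERLAPPING DISTRIBUTIONS}
\label{app:overlap}

\subsection{Proof of Lemma~\ref{lem:noise}}

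\lemnoise*
\begin{proof}
Put $p=p_c(Y)$ and $\psi(s)=\log(1-p+pe^s)$, so that the left side of
\eqref{eq:sigma} is $e^{\psi(s)-ps}$. We have $\psi(0)=0$, $\psi'(0)=p$, and
$\psi''=\psi'(1-\psi')\le1/4$. Taylor's theorem gives $\psi(s)-ps\le s^2/8$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:overlap}}

\lemoverlap*
\begin{proof}
Condition on $y_1,\dots,y_n$ throughout. The labels are then independent, and
$\kappa=\kappa_n(y)$ and $\theta_i=K_\lambda(y,y_i)/\kappa$ are constants. The
weights $\theta_i$ sum to one, lie in $[0,1/\kappa]$, and vanish unless
$\|y-y_i\|\le\lambda$. In particular, $\sum_i\theta_i^2\le1/\kappa$. By
independence, \eqref{eq:sigma}, and Assumption~\ref{ass:lip}, the error
$D=\hat p_c(y)-p_c(y)=\sum_i\theta_i(\ind{c_i=c}-p_c(y))$ satisfies, for every
real $s$,
\begin{align*}
\mathbb E\,e^{sD}
\le\prod_{i=1}^n\exp\Bigl(s\theta_i\bigl(p_c(y_i)-p_c(y)\bigr)
      +\frac{\sigma^2s^2\theta_i^2}2\Bigr)
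\le\exp\Bigl(|s|L\lambda+\frac{\sigma^2s^2}{2\kappa}\Bigr).
\end{align*}
Markov's inequality with $s=\pm\kappa t/\sigma^2$ gives, for each sign,
\begin{align*}
\mathbb P(\pm D>L\lambda+t)\le e^{-|s|(L\lambda+t)}\,\mathbb E\,e^{sD}
\le e^{-\kappa t^2/(2\sigma^2)}.
\end{align*}
Adding the two bounds proves the claim.
\end{proof}

\section{BOUNDS FOR SEPARABLE DISTRIBUTIONS}
\label{app:separable}

\subsection{Proof of Lemma~\ref{lem:separable}}

\lemseparable*
\begin{proof}
Draw $(Y,C)$ from $\mathcal D$ independently of the training sample. Since
$\lambda<\gamma$, almost surely $c_i=C$ whenever $K_\lambda(Y,y_i)>0$. Thus
\begin{align*}
\sum_{i=1}^nK_\lambda(Y,y_i)\ind{c_i=c}=\kappa_n(Y)\ind{C=c}
\qquad\text{almost surely}.
\end{align*}
Take expectations given $Y$ and the training sample. The left side is
unchanged, and the right side becomes $\kappa_n(Y)p_c(Y)$. Hence
$\hat p_c(Y)=p_c(Y)$ almost surely on $\{\kappa_n(Y)>0\}$. As $Y$ is
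independent of the sample, Fubini's theorem gives the claim for almost every
fixed $y$.
\end{proof}

\end{document}
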